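\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}[lemma]{Assumption}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X^*}
\newcommand{\pp}{\mathfrak p}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{\bf Zeroth-Order Optimization Finds Globally Flat Minima\\ Without Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

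\begin{abstract}
On a convex loss, the two-point zeroth-order method selects a minimizer of smallest Hessian trace. For neural networks, known guarantees of flatness are local, exponentially slow, or limited to special two-layer models. We show that the symmetries of a network can take the place of convexity. Started in the basin of the global minima of an analytic network, the unmodified method reaches a minimizer that is nearly the flattest among all equivalent parametrizations. We assume neither bounded iterates nor a smooth set of minimizers. For linear networks of any fixed depth, the method finds an $\epsilon$-flattest point among all minimizers in a number of steps polynomial in $1/\epsilon$. We prove the same for overparameterized quadratic models such as matrix sensing, where the minimizers are different predictors. The main tools are an exact identity for Gaussian smoothing and a Kempf--Ness inequality whose constant depends on depth but not on width.
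\end{abstract}

\section{Introduction}

Zeroth-order methods train a model from loss values alone, which makes them attractive when backpropagation is unavailable or needs too much memory \cite{malladi}. To minimize $f:\R^d\to\R$, the standard method (Algorithm~\ref{alg}) follows the estimator
\begin{equation}\label{eq:est}
\hat g_\lambda(x,u):=\frac{f(x+\lambda u)-f(x-\lambda u)}{2\lambda}\,u,\qquad u\sim\mathcal N(0,I_d).
\end{equation}
Its mean is the gradient of $f_\lambda(x):=\E f(x+\lambda u)$ \cite{ns}. Writing $S(x):=\tr\nabla^2f(x)$ for the sharpness, we have $f_\lambda=f+\frac{\lambda^2}{2}S+o(\lambda^2)$. Zhang et al.\ \cite{zhang} call a minimizer \emph{flat} if no other minimizer has smaller $S$. They prove that on smooth convex losses the method finds an $\epsilon$-approximate flat minimum in $O(d^4/\epsilon^2)$ steps. They leave open which notion of flatness is attainable without convexity, and under what assumptions.

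This question matters because convexity leaves little to select. A convex analytic function with two minimizers is invariant under translation along the line through them, so its Hessian is the same at both. In a neural network, a change of basis in a hidden layer can make a minimizer arbitrarily sharp without changing any prediction \cite{dinh}. Some restriction is still needed: for a positive quartic polynomial $P$, finding a flat minimum of $w^2P(z)/2$ means minimizing $P$, which is NP-hard.

Our answer is based on symmetry. Let $S^\flat(\bar x)$ be the infimum of $S$ over all parameters equivalent to a minimizer $\bar x$. We show that for $x$ near $\bar x$ in a network of depth $L$,
\begin{equation}\label{eq:key}
S(\bar x)-S^\flat(\bar x)\;\le\;\frac{2L}{\lambda^2}\,\norm x\,\norm{\nabla f_\lambda(x)}+O(\lambda+\norm{x-\bar x}).
\end{equation}
A global gap is thus bounded by a local gradient, as it would be for a convex function. Our contributions are as follows.

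$\bullet$ For analytic losses with symmetries (Assumptions~\ref{a:sym} and \ref{a:smooth}), Algorithm~\ref{alg} started in the basin of the global minima reaches a minimizer with $S\le(1+\delta)S^\flat+\epsilon$, within an explicit number of steps (Theorem~\ref{thm:main}). This covers transformers with analytic activations, low-rank adapters and state-space models. In particular, the Hessian trace at that minimizer nearly equals a quantity that is invariant under the reparametrizations of \cite{dinh}.

$\bullet$ For linear networks of any depth, we obtain flatness in the full sense of \cite{zhang}, at the last iterate and with polynomial complexity at each fixed depth (Corollary~\ref{cor:lin}). To our knowledge, this is the first finite-time guarantee that a standard training method reaches the globally smallest Hessian trace in a network of depth at least three.

$\bullet$ For overparameterized quadratic models, the method finds the flattest of all interpolating predictors in polynomial time, from any start that fits the data better than zero does (Theorem~\ref{thm:quad}). No noise is injected, because the estimator's own noise escapes the saddle points.

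\paragraph{Notation.} We write $\norm\cdot$ for the Euclidean or Frobenius norm, and $\norm\cdot_{\rm op}$, $\norm\cdot_*$ for the operator and nuclear norms. The set $\X$ of minimizers is assumed nonempty. We let $f^*:=\min f$ and $S^*:=\inf_{\X}S$.

\subsection{Related Works}

\textbf{Algorithms for Flat Minima.} Label-noise SGD \cite{damian,lwa} and perturbed gradient methods \cite{ahn} approach stationary points of the sharpness, under regularity conditions near the minimizers. Global convergence of the limiting sharpness flow is known for certain two-layer models \cite{lwa,gatmiry24}, recently including matrix sensing \cite{label}. Flat minima of factorized models are described in \cite{ding,gatmiry23}, without an algorithm that reaches them. Among zeroth-order methods, Bruno and Lim \cite{bruno} obtain global guarantees by adding Langevin noise. Their bounds are exponential in the inverse temperature and require strong convexity at infinity, which rules out unbounded symmetry orbits. Song et al.\ \cite{song} study a separate effect of large stepsizes.

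\textbf{Symmetry and Sharpness.} Symmetries yield conservation laws for gradient flow \cite{kunin}, and Josz \cite{josz} relates these laws to flatness. Ziyin et al.\ \cite{ziyin} show that SGD noise selects a unique equilibrium along a one-parameter symmetry. Minimizing sharpness over rescalings was proposed as a measure of complexity in \cite{tsuzuku,ibayashi}. Our description of networks by graphs follows the quiver viewpoint of \cite{armenta}.

\textbf{Invariant Theory.} Critical points of a norm on an orbit of a reductive group are global minima, by Kempf and Ness \cite{kn}; see \cite{rs} for real groups. Helmke and Moore \cite{hm} used this circle of ideas to minimize the parameter sensitivity of linear systems, a close relative of our problem. Quantitative versions are due to B\"urgisser et al.\ \cite{bfg}. Lemma~\ref{l:dual} is a variant of their duality inequality, in a norm that removes the dependence on width. Lemmas~\ref{l:closure} and \ref{l:factor} are also classical in substance. We include direct proofs of all three. What is new is their link to Gaussian smoothing and the resulting convergence guarantees.

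\begin{algorithm}[t]
\caption{The Two-Point Zeroth-Order Method}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Starting point $x_0$, horizon $T$, constants $\eta,\lambda>0$.
\FOR{$t=0,\dots,T-1$}
\STATE Draw $u_t\sim\mathcal N(0,I_d)$ and set $x_{t+1}\gets x_t-\eta\,\hat g_\lambda(x_t,u_t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Warm-up: Smoothing Balances Curvature}\label{sec:warm}

\begin{example}
Let $f(w)=\frac12(w_1\cdots w_L-1)^2$. At a minimizer the diagonal Hessian entries are $w_l^{-2}$, and their product is one. Hence $S\ge L$, with equality exactly when these entries are all equal. Think of $w_l^{-2}$ as a current on the $l$-th edge of a chain. A minimizer is flat exactly when the current is conserved at every hidden unit.
\end{example}

The imbalance at a unit is $\tr(A\nabla^2f)$, where $A$ generates the symmetry that scales the incoming weight up and the outgoing weight down. The mean of the estimator \eqref{eq:est} measures such imbalances exactly.

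\begin{proposition}\label{p:ward}
Let $f\in C^2$ have derivatives of polynomial growth, and suppose $f(e^{sA}x)=f(x)$ for all $s$ and $x$. Then for all $x$ and all $\lambda>0$,
\[
\ip{Ax,\nabla f_\lambda(x)}=-\lambda^2\tr\big(A\nabla^2f_\lambda(x)\big).
\]
\end{proposition}

The proof is in Appendix~\ref{app:warm}. For $f=\frac12(y^\top z-1)^2$ and $A=\operatorname{diag}(I,-I)$, the identity gives the decay of $\norm y^2-\norm z^2$ found in \cite{zhang}. In general, it says that the method keeps moving until curvature is balanced. We next show that approximate balance implies approximate global flatness, and bound the time needed to reach it.

\section{Complexity for Finding the Flattest Parametrization}\label{sec:main}

\begin{definition}[Network Group]
Split $x$ into matrices, and fix hidden spaces $\R^{n_1},\dots,\R^{n_N}$. The domain of each matrix is either a hidden space or external, and so is its codomain. The group $\prod_v\mathrm{GL}(n_v)$ acts on a matrix $W$ from space $v$ to space $w$ by $W\mapsto g_wWg_v^{-1}$, with the identity on external sides.

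Form a directed graph with a node, called a \emph{unit}, for each coordinate of each hidden space. Each entry of $x$ is an arc from its column to its row, and each external end of an arc gets a node of its own. The \emph{depth} $L$ is the largest number of arcs on a simple directed path.
\end{definition}

An $L$-layer linear network has depth $L$. The query--key and value--output pairs of a transformer form a network group of depth $2$, however many layers it has. So do low-rank adapters. A linear recurrence with $n$ states has depth at most $n+1$. Parameters that take part in no symmetry are external on both sides.

\begin{assumption}[Symmetry]\label{a:sym}
We have $f(gx)=f(x)$ for all $g\in G$, where $G$ is either a network group or a real algebraic subgroup of $\mathrm{GL}(d)$ closed under transposition.
\end{assumption}

In both cases there is a linear space $\pp$ of symmetric matrices with $\exp\pp\subset G$, such that every $g\in G$ equals $Oe^A$ with $O\in G$ orthogonal and $A\in\pp$. For network groups this is the polar decomposition of each $g_v$, and $\pp$ consists of the maps $W\mapsto A_wW-WA_v$ with all $A_v$ symmetric. For algebraic groups see \cite[Chapters I and VII]{knapp}.

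\begin{definition}[Intrinsic Sharpness]
Two points are \emph{equivalent} if the closures of their $G$-orbits intersect. For $x\in\X$, let $S^\flat(x)$ be the infimum of $S$ over all points equivalent to $x$.
\end{definition}

Taking closures lets us compare networks whose layers have different ranks.

\begin{lemma}\label{l:factor}
Two linear networks with the same widths and the same product $W_L\cdots W_1$ are equivalent.
\end{lemma}

For a transformer, $S^\flat$ therefore ranges over all refactorizations of all query--key and value--output products at once.

\begin{assumption}[Smoothness]\label{a:smooth}
The function $f$ is real analytic, and $\norm{\nabla^jf(x)}\le B(1+\norm x)^m$ for $j=1,2,3$, with $B\ge1$.
\end{assumption}

We use analyticity only through the \L ojasiewicz inequality \cite{loj}. By compactness, for every $R$ it gives $K\ge1$ and $\theta\in[\frac12,1)$ such that
\begin{equation}\label{eq:loj}
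(f(x)-f^*)^\theta\le K\norm{\nabla f(x)}\quad\text{whenever }\norm x\le R+1\text{ and }f(x)-f^*\le1/K.
\end{equation}
Since minimizing $f$ is hard in general, we start in the basin of $\X$.

\begin{assumption}[Initialization]\label{a:init}
For some $r>0$, $K_0\ge1$ and $\theta_0\in[\frac12,1)$, we have $(f-f^*)^{\theta_0}\le K_0\norm{\nabla f}$ on the closed ball $\mathcal B(x_0,r)$, and $8K_0(f(x_0)-f^*)^{1-\theta_0}\le(1-\theta_0)r$.
\end{assumption}

This holds on a neighborhood of $\X$, including its arbitrarily sharp points. With $\theta_0=\frac12$ it is, up to the numerical constant, the usual criterion for wide networks to fit their data from a random start \cite{oymak,liu}.

\subsection{Convergence Analysis}

Define the \emph{imbalance} of a symmetric matrix $H$ by
\[
\mu(H):=\max\{\tr(AH):A\in\pp,\ \norm A_{\rm op}\le1\}.
\]
Proposition~\ref{p:ward} gives $\mu(\nabla^2f_\lambda(x))\le\norm x\norm{\nabla f_\lambda(x)}/\lambda^2$. Also, invariance gives $\nabla^2f(gx)=g^{-\top}\nabla^2f(x)g^{-1}$. The next two lemmas complete the derivation of \eqref{eq:key}.

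\begin{lemma}\label{l:dual}
There is $\Lambda\ge1$, depending only on $G$, such that for all $H\succeq0$ and $g\in G$,
\[
\tr H-\tr(g^{-\top}Hg^{-1})\le\Lambda\,\mu(H).
\]
For a network group of depth $L$ we can take $\Lambda=2L$.
\end{lemma}

\begin{lemma}\label{l:closure}
For every $x\in\X$ we have $S^\flat(x)=\inf_{g\in G}S(gx)$ and $S(x)-S^\flat(x)\le\Lambda\,\mu(\nabla^2f(x))$.
\end{lemma}

Inequality \eqref{eq:key} weakens as $\norm x$ grows, and the sublevel sets of $f$ are unbounded. However, the same inequality limits the growth. Each time the path of the iterates doubles in length, the excess sharpness must fall by a fixed factor. This leads to our main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a:sym}, \ref{a:smooth} and \ref{a:init} hold, and let $\epsilon,\delta,p\in(0,1]$. Set $S_0:=\max\{1,\max_{\mathcal B(x_0,r)}S\}$, $R_0:=\norm{x_0}+r+1$, and
\[
R_1:=R_0\Big(\frac{8S_0}{\epsilon}\Big)^{\Lambda/\delta},\qquad
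\tau:=4K_0r+\frac{4\Lambda R_1^2}{\delta\epsilon}+1,\qquad
R:=R_0+\sqrt{6\tau S_0}.
\]
Take $K,\theta$ from \eqref{eq:loj}, let $\kappa:=1-\max\{\theta,\theta_0\}$, and let $M:=(BdR)^{C_m}$, where $C_m$ depends only on $m$. For a small absolute constant $c>0$, run Algorithm~\ref{alg} with
\[
\lambda\le\Big(\frac{c\,\kappa\,\epsilon}{\Lambda KK_0M(1+1/r)}\Big)^{2/\kappa},\qquad
\eta\le\frac{c\,p\,\epsilon^2\lambda^6}{\tau M^4},\qquad
T=\Big\lceil\frac{\tau}{\eta\lambda^2}\Big\rceil.
\]
With probability at least $1-p$, all iterates have norm at most $R$, and the following hold.
\begin{enumerate}
\item[(a)] Some iterate is within distance $\epsilon$ of a point $\bar x\in\X$ with
\[S(\bar x)\le(1+\delta)\,S^\flat(\bar x)+\epsilon.\]
\item[(b)] Suppose that $S^\flat$ is constant on $\X$, as it is when all minimizers are equivalent, and take $\delta=1$. Then
\[f(x_T)-f^*\le\epsilon\qquad\text{and}\qquad S(x_T)-S^*\le\epsilon.\]
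\end{enumerate}
If $f$ is a polynomial, then for fixed $f$, $x_0$ and $\delta$ we can take $T$ polynomial in $1/\epsilon$ and $1/p$.
\end{theorem}

Conclusion (b) says that $x_T$ is an $(\epsilon,\epsilon)$-approximate flat minimum as defined in \cite{zhang}.

\begin{corollary}[Deep Linear Networks]\label{cor:lin}
Let $f(x)=\frac12\norm{W_L\cdots W_1X-Y}^2$ with $L\ge2$, arbitrary data $X,Y$, and hidden widths at least the output dimension. Under Assumption~\ref{a:init}, conclusion (b) holds with $T$ polynomial in $1/\epsilon$ and $1/p$.

Suppose also that $\theta_0=\frac12$ and that $\hat Y:=YX^+X$ has full row rank. Then $T$ is bounded by a polynomial, depending only on $L$, in $d$, $1/\epsilon$, $1/p$, $\norm{x_0}$, $r$, $1/r$, $K_0$, $\norm X$, $\norm Y$ and the inverses of the smallest nonzero singular values of $X$ and $\hat Y$.
\end{corollary}

All proofs for this section are in Appendix~\ref{app:main}.

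\begin{remark}
The exponent in $R$ must grow linearly with depth. With $a_0=1$, consider
\[
f(a,b,w)=\sum_{j=1}^{L-1}\Big[(a_jb_j-1)^4+\tfrac12(a_{j-1}w_jb_j)^2\Big].
\]
It is invariant under the network group $(a_j,b_j,w_j)\mapsto(g_ja_j,\,b_j/g_j,\,g_jw_j/g_{j-1})$ of depth $L$, where $g_0=1$. The minimizers form one orbit, on which $S=\sum_j(a_{j-1}/a_j)^2$. So $S^*=0$, and a minimizer with $S\le\epsilon$ has $|a_{L-1}|\ge\epsilon^{-(L-1)/2}$.
\end{remark}

\begin{remark}
Gradient descent has no such guarantee, since every minimizer is a fixed point. Note also that we compare against equivalent networks of any norm, and that the infimum $S^\flat$ need not be attained.
\end{remark}

\section{Complexity for Finding the Flattest Predictor}\label{sec:quad}

When the data do not determine the model, minimizers need not be equivalent. For wide quadratic models the method still finds the flattest one. Let $A_1,\dots,A_n$ be symmetric $q\times q$ matrices, write $\mathcal A(X):=(\ip{A_i,X})_{i\le n}$, and consider
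\begin{equation}\label{eq:quad}
f(W)=\tfrac12\norm{\mathcal A(WW^\top)-y}^2,\qquad W\in\R^{q\times k},\quad k>q.
\end{equation}
This includes networks with quadratic activations and unit output weights. Stacking two factors $U,V$ into $W$, it also includes sensing and completion of $UV^\top$.

\begin{theorem}\label{thm:quad}
For the loss \eqref{eq:quad}, suppose that $f^*=0$ and $D:=\sum_iA_i^2\succeq\sigma I$ with $\sigma>0$. Let $W^*$ be a flat minimum. Let $W_0$ be any point with $f(W_0)<f(0)$, and put $\beta:=\norm y-\sqrt{2f(W_0)}>0$. For all $\epsilon,p\in(0,1]$ there are $\lambda,\eta,T$ such that Algorithm~\ref{alg} satisfies
\[
f(W_T)\le\epsilon\qquad\text{and}\qquad S(W_T)-S^*\le\epsilon
\]
with probability at least $1-p$. The numbers $1/\lambda$, $1/\eta$ and $T$ are bounded by a fixed polynomial in $n$, $k$, $\max_i\norm{A_i}$, $\norm y$, $\norm{W_0}$, $\norm{W^*}$, $1/\sigma$, $1/\beta$, $1/\epsilon$ and $1/p$.
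\end{theorem}

The proof is in Appendix~\ref{app:quad}. It uses two known ideas. Smoothing turns a factorized loss into an explicitly regularized one \cite{orvieto}, and rank-deficient second-order stationary points of a convex function of $WW^\top$ are global minima \cite{journee}. The remaining work is to show that Algorithm~\ref{alg} reaches such a point by itself. Two-point methods have been shown to escape saddles with added perturbations \cite{ren}. Here the cubic term of the finite difference supplies noise in every direction, which we exploit by a Lyapunov argument in the spirit of \cite{pemantle}.

\begin{remark}
Ding et al.\ \cite{ding} show that flat minima recover a planted square matrix from a number of Gaussian measurements proportional to its rank times its size. Theorem~\ref{thm:quad} shows that Algorithm~\ref{alg} approaches these minima even from an overfitted interpolating solution.
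\end{remark}

\section{Conclusion}

Symmetry gives a notion of flat minimum that is global and can be reached in nonconvex networks. The two-point method attains it without modification. For deep linear networks and wide quadratic models, it attains the smallest Hessian trace over all minimizers.

The results have limits. The exponents in our bounds are large and not optimized. For non-polynomial networks the constants in \eqref{eq:loj} are finite, but we do not estimate them. Theorem~\ref{thm:main}(a) concerns some iterate rather than the last. ReLU networks and losses without finite minimizers are not covered.

\begin{thebibliography}{99}\small
\bibitem{ahn} K. Ahn, A. Jadbabaie, S. Sra. How to escape sharp minima with random perturbations. ICML, 2024.
\bibitem{amo} R. Ahuja, T. Magnanti, J. Orlin. \emph{Network Flows}. Prentice Hall, 1993.
\bibitem{armenta} M. Armenta, P.-M. Jodoin. The representation theory of neural networks. \emph{Mathematics}, 2021.
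\bibitem{bruno} S. Bruno, D.-Y. Lim. Zeroth-order Langevin dynamics for stochastic nonconvex optimization: curvature regularization and non-asymptotic guarantees. arXiv:2611.10461, 2026.
\bibitem{bfg} P. B\"urgisser, C. Franks, A. Garg, R. Oliveira, M. Walter, A. Wigderson. Towards a theory of non-commutative optimization. FOCS, 2019.
\bibitem{dk} D. D'Acunto, K. Kurdyka. Explicit bounds for the \L ojasiewicz exponent in the gradient inequality for polynomials. \emph{Ann. Polon. Math.}, 2005.
\bibitem{damian} A. Damian, T. Ma, J. Lee. Label noise SGD provably prefers flat global minimizers. NeurIPS, 2021.
\bibitem{ding} L. Ding, D. Drusvyatskiy, M. Fazel, Z. Harchaoui. Flat minima generalize for low-rank matrix recovery. \emph{Information and Inference}, 2024.
\bibitem{dinh} L. Dinh, R. Pascanu, S. Bengio, Y. Bengio. Sharp minima can generalize for deep nets. ICML, 2017.
\bibitem{gatmiry23} K. Gatmiry et al. The inductive bias of flatness regularization for deep matrix factorization. arXiv preprint, 2023.
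\bibitem{gatmiry24} K. Gatmiry, Z. Li, S. Reddi, S. Jegelka. Simplicity bias via global convergence of sharpness minimization. ICML, 2024.
\bibitem{hm} U. Helmke, J. Moore. \emph{Optimization and Dynamical Systems}. Springer, 1994.
\bibitem{hoffman} A. Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards}, 1952.
\bibitem{ibayashi} H. Ibayashi, T. Hamaguchi, M. Imaizumi. Minimum sharpness: scale-invariant parameter-robustness of neural networks. arXiv preprint, 2021.
\bibitem{josz} C. Josz. On the geometry of flat minima. arXiv:2509.11386, 2025.
\bibitem{journee} M. Journ\'ee, F. Bach, P.-A. Absil, R. Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. \emph{SIAM J. Optim.}, 2010.
\bibitem{kn} G. Kempf, L. Ness. The length of vectors in representation spaces. In \emph{Algebraic Geometry}, Springer, 1979.
\bibitem{knapp} A. Knapp. \emph{Lie Groups Beyond an Introduction}, 2nd ed. Birkh\"auser, 2002.
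\bibitem{kunin} D. Kunin, J. Sagastuy-Brena, S. Ganguli, D. Yamins, H. Tanaka. Neural mechanics: symmetry and broken conservation laws in deep learning dynamics. ICLR, 2021.
\bibitem{label} Label noise improves implicit regularization in linear networks for matrix sensing. arXiv:2612.13581, 2026.
\bibitem{lwa} Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.
\bibitem{liu} C. Liu, L. Zhu, M. Belkin. Loss landscapes and optimization in over-parameterized non-linear systems and neural networks. \emph{Appl. Comput. Harmon. Anal.}, 2022.
\bibitem{loj} S. \L ojasiewicz. Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels. In \emph{Les \'Equations aux D\'eriv\'ees Partielles}, CNRS, 1963.
\bibitem{malladi} S. Malladi et al. Fine-tuning language models with just forward passes. NeurIPS, 2023.
\bibitem{ns} Y. Nesterov, V. Spokoiny. Random gradient-free minimization of convex functions. \emph{Found. Comput. Math.}, 2017.
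\bibitem{orvieto} A. Orvieto, A. Raj, H. Kersting, F. Bach. Explicit regularization in overparametrized models via noise injection. AISTATS, 2023.
\bibitem{oymak} S. Oymak, M. Soltanolkotabi. Overparameterized nonlinear learning: gradient descent takes the shortest path? ICML, 2019.
\bibitem{pemantle} R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. \emph{Ann. Probab.}, 1990.
\bibitem{ren} Z. Ren, Y. Tang, N. Li. Escaping saddle points in zeroth-order optimization: the power of two-point estimators. ICML, 2023.
\bibitem{rs} R. Richardson, P. Slodowy. Minimum vectors for real reductive algebraic groups. \emph{J. London Math. Soc.}, 1990.
\bibitem{song} M. Song, L. Zhang, B. Li, N. He, M. Muehlebach, S. Oh. Zeroth-order optimization at the edge of stability. arXiv:2604.14669, 2026.
\bibitem{tsuzuku} Y. Tsuzuku, I. Sato, M. Sugiyama. Normalized flat minima. ICML, 2020.
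\bibitem{zhang} L. Zhang, B. Li, K. Thekumparampil, S. Oh, M. Muehlebach, N. He. Zeroth-order optimization finds flat minima. arXiv:2506.05454, 2025.
\bibitem{ziyin} L. Ziyin, M. Wang, H. Li, L. Wu. Parameter symmetry and noise equilibrium of stochastic gradient descent. NeurIPS, 2024.
\end{thebibliography}

\appendix

\section{Missing Proofs from Section~\ref{sec:warm}}\label{app:warm}

\begin{proof}[Proof of Proposition~\ref{p:ward}]
Differentiating the invariance at $s=0$ gives $\ip{Az,\nabla f(z)}=0$ for all $z$. Put $z=x+\lambda u$ and take expectations:
\[
\ip{Ax,\nabla f_\lambda(x)}=-\lambda\,\E\ip{Au,\nabla f(x+\lambda u)}.
\]
Gaussian integration by parts gives $\E[u_j\,\partial_if(x+\lambda u)]=\lambda\,\partial_{ij}f_\lambda(x)$, and the claim follows.
\end{proof}

\section{Missing Proofs from Section~\ref{sec:main}}\label{app:main}

\subsection{Proofs of Lemmas~\ref{l:factor}, \ref{l:dual} and \ref{l:closure}}

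\begin{proof}[Proof of Lemma~\ref{l:factor}]
Let $Z$ be the common product and $\Pi$ the orthogonal projector onto its range. For $0\le l\le L$ put
\[
P_l=W_l\cdots W_1,\quad Q_l=W_L\cdots W_{l+1},\quad U_l=P_l(\ker Z)^\perp,\quad N_l=\ker(\Pi Q_l),\quad V_l=P_l\ker Z.
\]
The map $\Pi Q_l$ sends $U_l$ bijectively onto the range of $Z$, so the $l$-th space is $U_l\oplus N_l$. Write $N_l=V_l\oplus C_l$. The matrix $W_l$ maps $U_{l-1},N_{l-1},V_{l-1}$ into $U_l,N_l,V_l$ respectively.

Let $g_l$ act as $1$ on $U_l$, as $s^l$ on $V_l$, and as $s^{l-L}$ on $C_l$. Since $C_0=0$ and $V_L=0$, both $g_0$ and $g_L$ are identities. In $g_lW_lg_{l-1}^{-1}$, the blocks $V\to V$ and $C\to C$ are multiplied by $s$, and the block $C\to V$ by $s^{L+1}$. Letting $s\to0$, the orbit closure contains the network that agrees with $W_l$ on $U_{l-1}$ and vanishes on $N_{l-1}$.

Do the same for the second network, with primes. The two limits lie in one orbit. Indeed, map $P_lz\mapsto P_l'z$ for $z\perp\ker Z$, and map $N_l$ onto $N_l'$ by any isomorphism, taken to be the identity for $l=0,L$.
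\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:dual}]
Write $g=Oe^{-A/2}$ with $A\in\pp$, so that $\tr(g^{-\top}Hg^{-1})=\tr(He^A)$. Take an orthonormal eigenbasis of $A$ with eigenvalues $\alpha_j$, and let $c_j=H_{jj}\ge0$ in this basis. It suffices to find $c'$ with
\begin{equation}\label{eq:subflow}
0\le c'\le c,\qquad\sum_jc_j'\alpha_j=0,\qquad\sum_j(c_j-c_j')\le\Lambda\mu(H).
\end{equation}
Indeed, then $\tr(He^A)\ge\sum_jc_j'e^{\alpha_j}\ge\sum_jc_j'(1+\alpha_j)\ge\tr H-\Lambda\mu(H)$.

\emph{Network groups.} Diagonalize each $A_v$ orthogonally. The entries of $x$ in the new bases are eigencoordinates of $A$, and they are the arcs of the same graph. Give each unit its eigenvalue as a potential, and give external nodes potential $0$. Then $\alpha_j$ is the potential at the head of arc $j$ minus the potential at its tail.

Regard $c$ as a flow, and let $b_i$ be the inflow minus the outflow at node $i$. By flow decomposition \cite[Section 3.5]{amo}, $c$ is a nonnegative combination of directed cycles and of simple directed paths from nodes with $b_i<0$ to nodes with $b_i>0$. Let $c'$ consist of the cycles and the paths with two external endpoints. The $\alpha_j$ sum to zero along each of these. The remaining paths have at most $L$ arcs each and total weight at most $\sum_{\text{units}}|b_i|$.

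Let $A'\in\pp$ be the element that gives unit $i$ the potential $\operatorname{sign}b_i$. Then $\norm{A'}_{\rm op}\le2$, so $\sum_{\text{units}}|b_i|=\tr(A'H)\le2\mu(H)$. This proves \eqref{eq:subflow} with $\Lambda=2L$.

\emph{Algebraic groups.} There is a subspace $\mathfrak a\subset\pp$ of commuting matrices into which every element of $\pp$ can be conjugated by an orthogonal element of $G$ \cite[Chapter VII]{knapp}. Such conjugations preserve $\tr$ and $\mu$. We may therefore assume $A\in\mathfrak a$ and use one fixed basis that diagonalizes $\mathfrak a$.

Consider the linear system in $c'$ given by $0\le c'\le c$ and $\sum_jc_j'A'_{jj}=0$ for all $A'$ in a fixed basis of $\mathfrak a$ with $\norm{A'}_{\rm op}=1$. It has the solution $0$, and $c$ violates each constraint by at most $\mu(H)$. By Hoffman's theorem \cite{hoffman}, the distance to the solution set of a feasible linear system is at most the largest violation times a constant that depends only on the coefficient matrix. This gives \eqref{eq:subflow}.
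\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:closure}]
Let $S_G(x)=\inf_gS(gx)$. The Hessian is positive semidefinite on $\X$, so Lemma~\ref{l:dual} gives
\begin{equation}\label{eq:orbit}
S_G(x)\ge S(x)-\Lambda\mu(\nabla^2f(x)),\qquad x\in\X.
\end{equation}
We claim that $S_G(z)=S_G(x)$ for all $z\in\overline{Gx}$. Since $Gz\subset\overline{Gx}$ and $S$ is continuous, $S_G(z)\ge S_G(x)$.

For the converse, fix $s\in(0,1]$. Pick $z'\in Gz$ with $S(z')\le S_G(z)+s^2$, and let $H=\nabla^2f(z')\succeq0$. For $A\in\pp$ with $\norm A_{\rm op}\le1$,
\[
S_G(z)\le\tr(He^{-sA})\le S(z')-s\tr(AH)+s^2S(z').
\]
Hence $\mu(H)\le s(1+S(z'))$. Apply \eqref{eq:orbit} along a sequence in $Gx$ that tends to $z'$. This gives $S_G(x)\ge S_G(z)-\Lambda s(2+S_G(z))$, and $s\to0$ proves the claim.

If $x'$ is equivalent to $x$, take $z$ in both orbit closures. Then $x'\in\X$ and $S(x')\ge S_G(x')=S_G(z)=S_G(x)$. So $S^\flat=S_G$ on $\X$, and \eqref{eq:orbit} finishes the proof.
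\end{proof}

\subsection{Supporting Lemmas}

From now on we normalize $f^*=0$. Let $R\ge2$ and $M=(BdR)^{C_m}$ with $C_m$ large enough. For $\lambda,\eta\le1$ and $\norm x,\norm z\le R+1$, writing $\hat g=\hat g_\lambda(x,u)$, we have
\begin{gather}
\big|f_\lambda(x)-f(x)-\tfrac{\lambda^2}2S(x)\big|\le M\lambda^3,\qquad\norm{\nabla f_\lambda(x)-\nabla f(x)}\le M\lambda^2,\label{eq:t1}\\
\norm{\nabla^2f_\lambda(x)-\nabla^2f(z)}_*\le M(\lambda+\norm{x-z}),\qquad4\max\{1,|S(x)|\}\le M,\label{eq:t2}\\
\E\norm{\hat g}^2\le M^2,\qquad\E\big|f_\lambda(x-\eta\hat g)-f_\lambda(x)+\eta\ip{\nabla f_\lambda(x),\hat g}\big|\le M\eta^2.\label{eq:t3}
\end{gather}
Here \eqref{eq:t2} includes $\lambda=0$. These bounds follow from Taylor's theorem, Assumption~\ref{a:smooth}, the estimate $\norm{\hat g}\le B(1+\norm x+\norm u)^m\norm u^2$, and $\E\norm u^j\le(d+j)^{j/2}$. Define
\[
\gamma_t:=\norm{\nabla f_\lambda(x_t)},\qquad\ell_t:=\eta\sum_{j<t}\gamma_j,\qquad E_t:=f_\lambda(x_0)-\eta\sum_{j<t}\gamma_j^2,
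\]
and let $t_{\rm ex}$ be the first time at which $\norm{x_t}>R$.

\begin{lemma}\label{l:noise}
Let $\zeta\in(0,1]$. With probability at least $1-7T\eta^2M^4/\zeta^2$, for all $t\le\min\{T,t_{\rm ex}\}$,
\[
\norm{x_t-x_0}\le\ell_t+\zeta\qquad\text{and}\qquad|f_\lambda(x_t)-E_t|\le\zeta.
\]
\end{lemma}

\begin{proof}
Let $\xi_j=\hat g_\lambda(x_j,u_j)-\nabla f_\lambda(x_j)$, and stop all sums at $t_{\rm ex}$. By \eqref{eq:t3}, the martingales $\eta\sum\xi_j$ and $\eta\sum\ip{\nabla f_\lambda(x_j),\xi_j}$ have second moments at most $T\eta^2M^2$ and $T\eta^2M^4$. The absolute Taylor remainders in \eqref{eq:t3} have total expectation at most $T\eta^2M$. Apply Doob's inequality to the martingales at levels $\zeta$ and $\zeta/2$, and Markov's inequality to the remainders at level $\zeta/2$.
\end{proof}

Now take the parameters of Theorem~\ref{thm:main}, and put $\omega:=\epsilon/12$ and $\zeta:=\omega\lambda^2/2$. For $c$ small, the bound on $\lambda$ implies
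\begin{gather}
3M\lambda^2\le\min\{1/K,\omega\},\qquad M\Big(\lambda+\frac{3KM\lambda^\kappa}{\kappa}\Big)\le\frac{\omega}{4\Lambda},\qquad8K^2M^2\lambda^\kappa\le\frac\omega2,\label{eq:s1}\\
4K_0M\lambda^\kappa\le1,\qquad\frac{4K_0M\lambda^\kappa}{\kappa}\le\frac r4,\qquad\zeta\le\frac r4,\qquad\zeta+M\lambda^3\le\frac{\lambda^2}2.\label{eq:s2}
\end{gather}

\begin{lemma}\label{l:near}
Let $\norm x\le R$ and $f_\lambda(x)\le3S_0\lambda^2$, and write $\gamma=\norm{\nabla f_\lambda(x)}$. Then $f(x)\le\omega$, and there is $\bar x\in\X$ with $\norm{x-\bar x}\le\omega$ and $|S(x)-S(\bar x)|\le\omega$ such that
\begin{enumerate}
\item[(i)] $S(\bar x)\le2f_\lambda(x)/\lambda^2+\omega$;
\item[(ii)] $S(\bar x)-S^\flat(\bar x)\le\Lambda\norm x\gamma/\lambda^2+\omega$;
\item[(iii)] if $\gamma\le M\lambda^2$, then $2f_\lambda(x)/\lambda^2\le S(\bar x)+\omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
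By \eqref{eq:t1}, \eqref{eq:t2} and \eqref{eq:s1}, $f(x)\le3M\lambda^2\le\min\{1/K,\omega\}$. Run the gradient flow of $f$ from $x$. While it stays in the ball of radius $R+1$ and $f>0$, inequality \eqref{eq:loj} gives $-\frac{d}{ds}f^{1-\theta}\ge\frac{1-\theta}K\norm{\nabla f}$. Its length is therefore at most
\[
Kf(x)^{1-\theta}/(1-\theta)\le3KM\lambda^\kappa/\kappa<1.
\]
So the flow stays in that ball and converges to a critical point $\bar x$, which lies in $\X$ by \eqref{eq:loj}.

By \eqref{eq:s1}, $M(\lambda+\norm{x-\bar x})\le\omega/(4\Lambda)$. This bounds $\norm{x-\bar x}$ and $|S(x)-S(\bar x)|$, and with \eqref{eq:t1} it gives
\[
\big|2f_\lambda(x)/\lambda^2-2f(x)/\lambda^2-S(\bar x)\big|\le\omega/2.
\]
Since $f\ge0$, (i) follows. If $\gamma\le M\lambda^2$, then $\norm{\nabla f(x)}\le2M\lambda^2$. As $1+\kappa\le1/\theta\le2$, inequality \eqref{eq:loj} gives $2f(x)/\lambda^2\le8K^2M^2\lambda^{2\kappa}\le\omega/2$, which proves (iii). Finally, Proposition~\ref{p:ward} and \eqref{eq:t2} give $\mu(\nabla^2f(\bar x))\le\norm x\gamma/\lambda^2+\omega/(4\Lambda)$. Now (ii) follows from Lemma~\ref{l:closure}.
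\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:lin}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $\eta T\le2\tau/\lambda^2$. The bound on $\eta$ therefore gives the event of Lemma~\ref{l:noise} probability at least $1-p$. We work on this event, at times $t\le\min\{T,t_{\rm ex}\}$. Put $\rho_t:=\norm{x_0}+1+\ell_t\ge\norm{x_t}$, and let $t_1$ be the first time with $E_t<2S_0\lambda^2$.

\emph{Step 1: reaching low loss.} Suppose $t<t_1$ and $x_t\in\mathcal B(x_0,r)$. By \eqref{eq:t1} and \eqref{eq:s2}, $f(x_t)\ge E_t-S_0\lambda^2\ge E_t/2$. Since $E_t\ge\lambda^2$, Assumption~\ref{a:init} and \eqref{eq:s2} give
\begin{equation}\label{eq:phase1}
\gamma_t\ge\frac{E_t^{\theta_0}}{2K_0}-M\lambda^2\ge\frac{E_t^{\theta_0}}{4K_0}\ge\frac{\lambda^2}{4K_0}.
\end{equation}
Also $E_{t+1}\ge E_t-\eta M^2\ge0$. By concavity,
\[
E_t^{1-\theta_0}-E_{t+1}^{1-\theta_0}\ge(1-\theta_0)E_t^{-\theta_0}\eta\gamma_t^2\ge\frac{1-\theta_0}{4K_0}\,\eta\gamma_t.
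\]
If all earlier iterates are also in the ball, we sum these inequalities and use $E_0\le f(x_0)+S_0\lambda^2$:
\[
\ell_{t+1}\le\frac{4K_0}{1-\theta_0}\Big(f(x_0)^{1-\theta_0}+(S_0\lambda^2)^{1-\theta_0}\Big)\le\frac r2+\frac r4.
\]
Hence $x_{t+1}\in\mathcal B(x_0,r)$. By induction, $\ell_t\le r$ and $\rho_t\le R_0$ for $t\le t_1$. With \eqref{eq:phase1}, this gives $\eta t_1\le4K_0r/\lambda^2$.

\emph{Step 2: the iterates stay bounded.} For $t\ge t_1$ we have $-\zeta\le E_t\le E_{t_1}<2S_0\lambda^2$. By Cauchy--Schwarz,
\[
\ell_t-\ell_{t_1}\le\sqrt{\eta T\,(E_{t_1}-E_t)}\le\sqrt{6\tau S_0}.
\]
Thus $\norm{x_t}\le R$, and so $t_{\rm ex}>T$. Lemma~\ref{l:near} now applies to $x_t$ for every $t\in[t_1,T]$.

\emph{Step 3: flattening.} Let $S^\circ=0$ for part (a) and $S^\circ=S^*\ge0$ for part (b). The sequence $e_t:=2E_t/\lambda^2-S^\circ$ is nonincreasing, satisfies $e_{t_1}\le4S_0$, and is within $\omega$ of $2f_\lambda(x_t)/\lambda^2-S^\circ$. Let $t_2$ be the first $t\ge t_1$ with
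\begin{equation}\label{eq:stop}
e_t\le\epsilon/2\qquad\text{or}\qquad2\Lambda\rho_t\gamma_t\le\delta\lambda^2e_t.
\end{equation}
For $t_1\le t<t_2$,
\[
e_{t+1}=e_t-\frac{2\gamma_t}{\lambda^2}(\rho_{t+1}-\rho_t)\le e_t\Big(1-\frac\delta\Lambda\,\frac{\rho_{t+1}-\rho_t}{\rho_t}\Big)\le e_t\Big(\frac{\rho_t}{\rho_{t+1}}\Big)^{\delta/\Lambda}.
\]
So $e_t\rho_t^{\delta/\Lambda}$ does not increase. Since $e_t>\epsilon/2$ before $t_2$, we obtain $\rho_t\le R_1$, and then $\gamma_t\ge\delta\epsilon\lambda^2/(4\Lambda R_1)$. As $\ell_t\le R_1$, it follows that $\eta(t-t_1)\le4\Lambda R_1^2/(\delta\epsilon\lambda^2)$ for $t<t_2$. By the choice of $\tau$, we have $t_2\le T$.

\emph{Step 4: conclusion.} Let $e=e_{t_2}$, and let $\bar x$ be the minimizer that Lemma~\ref{l:near} gives for $x_{t_2}$. If the second condition in \eqref{eq:stop} holds, then $\gamma_{t_2}\le2S_0\lambda^2\le M\lambda^2$. Parts (ii) and (iii) of the lemma then yield
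\begin{equation}\label{eq:end}
S(\bar x)-S^\flat(\bar x)\le\frac{\delta e}2+\omega,\qquad e\le S(\bar x)-S^\circ+2\omega.
\end{equation}

For (a), if $e\le\epsilon/2$, part (i) gives $S(\bar x)\le\epsilon/2+2\omega\le\epsilon$. Otherwise \eqref{eq:end} gives $(1-\delta/2)S(\bar x)\le S^\flat(\bar x)+2\omega$, so $S(\bar x)\le(1+\delta)S^\flat(\bar x)+4\omega$.

For (b), the constant value of $S^\flat$ is $S^*$. So \eqref{eq:end} gives $e\le e/2+3\omega$, that is, $e\le\epsilon/2$. Under either condition in \eqref{eq:stop} we thus have $e_T\le\epsilon/2$. Lemma~\ref{l:near} at $x_T$ gives $f(x_T)\le\omega$ and $S(x_T)\le S^*+\epsilon/2+3\omega\le S^*+\epsilon$.

Finally, let $f$ be a polynomial. The local \L ojasiewicz exponent is bounded away from one in terms of the degree and dimension alone \cite{dk}, so one rational $\theta$ works for every $R$. The pairs $(R,K)$ satisfying \eqref{eq:loj} then form a semialgebraic set, which is upward closed in $K$. Semialgebraic functions of one variable grow at most polynomially, so $K$ can be taken polynomial in $R$. Since $R$ is polynomial in $1/\epsilon$, the last claim follows.
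\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lin}]
By the assumption on the widths, the minimizers are the networks with $W_L\cdots W_1X=\hat Y$. Replacing $W_1$ by $W_1XX^+$ changes neither $f$ nor its Hessian. By Lemma~\ref{l:closure}, $S^\flat$ depends only on the Hessian, so it is also unchanged. After this replacement, every minimizer has product $YX^+$. By Lemma~\ref{l:factor} these minimizers are all equivalent, so $S^\flat$ is constant on $\X$. Theorem~\ref{thm:main}(b) applies with $\Lambda=2L$ and $m=2L$.

For the second claim, let $s$ and $s'$ be the smallest nonzero singular values of $\hat Y$ and $X$. Put $Q=W_L\cdots W_2$ and $\Delta=QW_1X-\hat Y$, so that $f-f^*=\frac12\norm\Delta^2$. If $f-f^*\le s^2/8$ and $\norm x\le R+1$, then $\sigma_{\min}(QW_1X)\ge s/2$, and hence $\sigma_{\min}(Q)\ge s/(2(R+1)\norm X)$. The rows of $\Delta$ lie in the row space of $X$, so
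\[
\norm{\nabla f}\ge\norm{Q^\top\Delta X^\top}\ge\frac{ss'}{2(R+1)\norm X}\sqrt{2(f-f^*)}.
\]
Thus \eqref{eq:loj} holds with $\theta=\frac12$ and with $K$ polynomial in $R$ and the listed quantities. Substituting into Theorem~\ref{thm:main} completes the proof.
\end{proof}

\section{Missing Proofs from Section~\ref{sec:quad}}\label{app:quad}

\begin{proof}[Proof of Theorem~\ref{thm:quad}]
Write $F=f_\lambda$ and $b=(k\tr A_i)_{i\le n}$. The letter $C_0$ denotes quantities bounded by a fixed polynomial in the listed parameters. The letters $C,C_1,C_2\ge1$ may also depend polynomially on $1/\lambda$, but not on $\eta$. We first choose $\lambda=1/C_0$ small enough, and then $\eta=1/C$ small enough.

\emph{Step 1: the landscape.} Computing the mean and variance of each measurement under the perturbation gives $F(W)=\varphi(WW^\top)$, where
\begin{equation}\label{eq:phi}
\varphi(X)=\tfrac12\norm{\mathcal A(X)+\lambda^2b-y}^2+2\lambda^2\ip{D,X}+\lambda^4k\tr D
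\end{equation}
is convex. Direct differentiation gives
\begin{equation}\label{eq:Squad}
S(W)=4\ip{D,WW^\top}+2\ip{b,\mathcal A(WW^\top)-y}.
\end{equation}
Since $D\succeq\sigma I$, the set $\Omega:=\{F\le F(W_0)+\lambda^4\}$ lies in a ball of radius $R\in[2,C]$. Put $\nu:=\lambda^4/(R+\norm{W^*}^2)$. Call $W\in\Omega$ \emph{good} if $\norm{\nabla F(W)}\le\nu$ and $\nabla^2F(W)\succeq-2\nu I$.

Let $W$ be good and $\Gamma=\nabla\varphi(WW^\top)$, so that $\nabla F(W)=2\Gamma W$. As $k>q$, there is a unit vector $z$ with $Wz=0$. For every $v$ we have $F(W+svz^\top)=\varphi(WW^\top+s^2vv^\top)$, and hence $\Gamma\succeq-\nu I$. By convexity of $\varphi$,
\begin{equation}\label{eq:good}
F(W)-F(W^*)\le\ip{\Gamma,WW^\top-W^*W^{*\top}}\le\nu R/2+\nu\norm{W^*}^2\le\lambda^4.
\end{equation}

\emph{Step 2: the noise is nondegenerate on $\Omega$.} Since $f$ is quartic, $\hat g=a(u)u$ with
\[
a(u)=\ip{\nabla f,u}+\tfrac{\lambda^2}6\nabla^3f[u]^3.
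\]
Fix a unit vector $v$ and take it as the first coordinate. Multiplication by $u_1$ sends the Hermite polynomial $\mathrm{He}_\alpha$ to $\mathrm{He}_{\alpha+e_1}$ plus a term of lower degree, and $\E\,\mathrm{He}_\alpha^2=\alpha!$. So the variance of $a(u)u_1$ is at least the squared norm of the degree-three Hermite component of $a$. Projecting that component on $\mathrm{He}_3(\ip{w,u})$, for any unit vector $w$, gives
\[
\operatorname{Var}\ip{\hat g,v}\ge\tfrac{\lambda^4}{6}\big(\nabla^3f[w]^3\big)^2.
\]
On $\Omega$, \eqref{eq:phi} gives $\norm{\mathcal A(WW^\top)}\ge\beta-C_0\lambda\ge\beta/2$. For $w=W/\norm W$ we have $\nabla^3f[w]^3=12\norm{\mathcal A(WW^\top)}^2/\norm W^3$. Therefore $\operatorname{Cov}(\hat g)\succeq I/C$ on $\Omega$. Each moment of $\norm{\hat g}$ of fixed order is at most $C$ there.

\emph{Step 3: a Lyapunov function.} Rescale a fixed smooth function to obtain $\chi:\R\to[0,1]$ with $\chi=1$ on $(-\infty,-2\nu]$ and $\chi=0$ on $[-\nu,\infty)$. The matrix function $H\mapsto\chi(H)$ has first and second derivatives bounded by $C$. This follows by Fourier inversion of $\chi'$, because the $j$-th derivative of $H\mapsto e^{isH}$ is bounded by $|s|^j$ in operator norm. Define
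\[
h:=\chi(\nabla^2F)\nabla F,\qquad\psi(z):=\sqrt{\norm z^2+\eta}.
\]
The function $\psi$ is convex and $1$-Lipschitz, and $\nabla^2\psi\succeq\eta\psi^{-3}I$.

Fix $W\in\Omega$. Write $H=\nabla^2F(W)$, $\gamma=\norm{\nabla F(W)}$, $h=h(W)$ and $W^+=W-\eta\hat g$. The Jacobian $J$ of $h$ at $W$ satisfies $\norm{J-\chi(H)H}_{\rm op}\le C_1\gamma$. By Taylor's theorem,
\[
h(W^+)=z-\eta\,\Xi+\mathrm{err},\qquad z:=h-\eta Hh,\qquad\Xi:=J(\hat g-\nabla F),
\]
where $\E\,\Xi=0$ and $\E\norm{\mathrm{err}}\le C_2(\eta\gamma^2+\eta^2)$. The vector $h$ lies in the span of eigenvectors of $H$ with eigenvalues at most $-\nu$. By convexity, $\psi(z)\ge\psi(h)+\eta\nu\norm h^2/\psi(h)$. Expanding $\psi$ to second order around $z$, we get
\[
\E\,\psi(h(W^+))\ge\psi(h)+\Theta-C_2(\eta\gamma^2+\eta^2),\qquad
\Theta:=\frac{\eta\nu\norm h^2}{\psi(h)}+\E\,\frac{\eta^3\norm\Xi^2}{2(\psi(z)+\eta\norm\Xi)^3}\ge0.
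\]

We claim that $\Theta\ge\eta^{3/2}/C$ if $\gamma\le\nu/C_1$ and $H$ has an eigenvalue below $-2\nu$. If $\norm h^2\ge\eta$, the first term is at least $\nu\eta^{3/2}/\sqrt2$. Otherwise $\psi(z)\le2\sqrt\eta$, and the second term is at least
\[
\frac{\eta^{3/2}}{54}\,\E\big[\norm\Xi^2\,\mathbf 1\{\norm\Xi\le\eta^{-1/2}\}\big]\ge\frac{\eta^{3/2}}{54}\big(\E\norm\Xi^2-\eta\,\E\norm\Xi^4\big).
\]
Here $\norm J_{\rm op}\ge\nu$, so Step 2 gives $\E\norm\Xi^2\ge\nu^2/C$. This proves the claim.

Let $\Phi:=F-\psi(h)/(2C_2)$. By \eqref{eq:t3},
\[
\E\,\Phi(W^+)-\Phi(W)\le-\frac{\eta\gamma^2}2-\frac{\Theta}{2C_2}+C\eta^2.
\]
If $W\in\Omega$ is not good, then either $\gamma>\nu/C_1$ or the claim applies. In both cases the right side is at most $-\eta^{3/2}/C$.

\emph{Step 4: conclusion.} Take $T=\lceil\eta^{-7/4}\rceil$. Let $t_*$ be the first time at which the iterate is good or outside $\Omega$, capped at $T$. We have $F\ge0$ and
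\[
\E\,\psi(h(W_{t_*}))\le C+\Big(\E\sum_{t<t_*}\norm{h(W_{t+1})-h(W_t)}^2\Big)^{1/2}\le C+(CT\eta^2)^{1/2}\le C.
\]
Optional stopping for $\Phi$ now gives $\E\,t_*\le C\eta^{-3/2}$. Hence $t_*<T$ with probability at least $1-C\eta^{1/4}$.

Apply Lemma~\ref{l:noise} with $\zeta=\lambda^4$. Its event also has probability at least $1-C\eta^{1/4}$. On it, $F(W_t)\le E_t+\zeta\le F(W_0)+\lambda^4$, so the iterates stay in $\Omega$. With probability at least $1-p$ both events hold, and then $W_{t_*}$ is good. Since $E_t$ is nonincreasing, \eqref{eq:good} gives
\[
F(W_T)\le F(W_{t_*})+2\lambda^4\le F(W^*)+3\lambda^4\le\lambda^2S^*/2+C_0\lambda^4.
\]
By \eqref{eq:phi}, it follows that $4\ip{D,W_TW_T^\top}\le S^*+C_0\lambda^2$ and $\norm{\mathcal A(W_TW_T^\top)-y}\le C_0\lambda$. With \eqref{eq:Squad}, both conclusions follow for $\lambda$ small enough.
\end{proof}

\end{document}
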